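\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}^m}
\newcommand{\LBT}{\mathcal{L}_{BT}}

\title{On the Lipschitz Capacity of Barlow Twins: \\ A Zador Law for Representation Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Barlow Twins asks an encoder to fill $d$ dimensions with decorrelated features that stand out from noise. We ask how many dimensions a Lipschitz encoder is able to fill. For data of intrinsic dimension $m$ and density $p$, we determine all limiting covariance spectra of Lipschitz encoders as $d\to\infty$. They are described by a single linear inequality, whose right-hand side is an explicit constant times Zador's quantization functional $\|p\|_{m/(m+2)}$. Equality forces the Fisher Information Matrix (FIM) on the data manifold to become isotropic. We then analyze Barlow Twins with additive representation noise, at widths proportional to the resulting capacity. For every redundancy weight, optimal encoders have an asymptotically isotropic FIM, but their covariance is not isotropic and their representation efficiency is strictly suboptimal. For the whitened cross-correlation matrix we find the optimal spectrum exactly, together with a critical width at which dimensional collapse begins.
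\end{abstract}

\section{Introduction}

Redundancy reduction methods such as Barlow Twins \cite{zbontar} train an encoder to produce many decorrelated features that agree across two views of the input. Zhang \cite{zhang} studies this objective for a Lipschitz encoder whose two outputs differ by isotropic Gaussian noise. That paper argues that an identity cross-correlation matrix yields an isotropic covariance, an isotropic Fisher Information Matrix (FIM), and optimal representation efficiency. In this model, however, the identity can only be approached, and doing so requires every feature to have variance far above the noise. The Lipschitz hypothesis works against this requirement. \emph{How many dimensions can a Lipschitz encoder fill, and what does Barlow Twins learn when it is given that many?}

The closest earlier results give the exponent. Stringer et al.\ \cite{stringer} show that the covariance eigenvalues of a fixed smooth code for $m$-dimensional stimuli decay faster than $i^{-1-2/m}$. Such orders of decay are classical for smooth positive definite kernels \cite{reade,kuhn} and for Weyl numbers of function space embeddings \cite{pietsch}. To our knowledge, the sharp constant, the set of attainable spectra and the geometry of extremal encoders have not been determined. Spectral analyses of Barlow Twins \cite{balestriero,simon,chapman}, which include a low-dimensional example of collapse \cite{chapman}, do not impose a Lipschitz constraint.

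We make three contributions:
\begin{enumerate}
\item We characterize the limiting covariance spectra of Lipschitz encoders, with no regularity assumption on the data density (Theorem \ref{thm:spectra}). In particular, the least Lipschitz constant $L_d$ needed to produce covariance $I_d$ satisfies
\[
L_d^2\sim\frac{4\pi^2}{(m+2)\,\omega_m^{2/m}}\cdot\frac{d^{1+2/m}}{\|p\|_{m/(m+2)}},
\]
where $\omega_m$ is the volume of the unit ball of $\R^m$.
\item We solve the Barlow Twins problem in the large-width limit for the cross-correlation matrix of \cite{zhang}, and locate a sharp transition to dimensional collapse (Theorem \ref{thm:collapse}).
\item We prove, for this matrix and for the original batch-normalized one, that optimal encoders become Fisher-isotropic on the data manifold while remaining inefficient (Theorem \ref{thm:main}).
\end{enumerate}

Several ideas in the proofs are borrowed. The reduction to cubes follows the proof of Zador's theorem \cite{zador,graf} and its extension to rectifiable measures \cite{aydin}. The frequency count on one cube is in the spirit of Li and Yau \cite{liyau}. Building local isometries from oscillating features goes back to Nash \cite{nash} and to B\'erard, Besson and Gallot \cite{bbg}.

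\section{Theoretical Framework}

Throughout, $\nu_1(S)\ge\nu_2(S)\ge\cdots$ are the eigenvalues of a positive semidefinite matrix $S$, and
\[
q=1+\frac2m,\qquad \theta=\frac1q=\frac{m}{m+2},\qquad \kappa=\frac{(m+2)\,\omega_m^{2/m}}{4\pi^2}.
\]

\subsection{Data Space as a Statistical Manifold}

\begin{assumption}[Data of Intrinsic Dimension $m$]
\label{ass:data}
The data are $X=g(U)$, where $g:\R^m\to\R^D$ is Lipschitz and the law $\xi$ of $U$ has a finite moment of some order greater than $2$. Let $\mu$ be the law of $X$ and let $M=g(\R^m)$. The density $p$ of the absolutely continuous part of $\mu$, with respect to Hausdorff measure $\Hm$ on $M$, is not almost everywhere zero.
\end{assumption}

This assumption is in force throughout. It covers Gaussian data, arbitrary densities on compact $C^1$ submanifolds, and nondegenerate ReLU generators with Gaussian input. An \emph{encoder of width $d$} is a Lipschitz map $f:\R^D\to\R^d$ between Euclidean spaces, and we write $\Sigma_f=\Cov f(X)$.

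As in \cite{zhang}, a representation $z$ is identified with the distribution $\mathcal N(z,\sigma^2I)$. The FIM of this family in the parameter $z$ is $\sigma^{-2}I$ for every encoder. To see the encoder, we use the data point as the parameter.

\begin{definition}[FIM on the Data Manifold]
The FIM of the family $x\mapsto\mathcal N(f(x),\sigma^2I)$, $x\in M$, is
\[
G_f(x)=\sigma^{-2}\,D^Mf(x)^\top D^Mf(x).
\]
Here $D^Mf(x)$ is the differential of $f$ along the approximate tangent plane of $M$, which exists $\Hm$-almost everywhere. A sequence of $L$-Lipschitz encoders $f_d$ is \emph{Fisher-isotropic} if
\[
\int_M\Big\|G_{f_d}-\frac{L^2}{\sigma^2}I_m\Big\|_{\rm op}\,p\,d\Hm\longrightarrow0 .
\]
\end{definition}

We use the area formula, Kirszbraun's extension theorem, and the following three published results. For a finite measure $\rho$, let $V_k(\rho)=\inf_{\#P\le k}\int\operatorname{dist}(x,P)^2\,d\rho(x)$ be its quantization error.

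\begin{itemize}
\item[(Z)] \emph{Zador's theorem} \cite[Theorem 6.2]{graf}. Let $\rho$ be a finite measure on $\R^m$ with a finite moment of some order greater than $2$, and let $\rho_a$ be the density of its absolutely continuous part. Then $k^{2/m}V_k(\rho)\to z_m(\int\rho_a^\theta)^q<\infty$, where $z_m>0$ depends only on $m$.
\item[(C)] \emph{Charts} \cite[3.2.18]{federer}. For every $\Lambda>1$ there are compact sets $K_j\subset\R^m$ and $\Lambda$-Lipschitz maps $\psi_j:\R^m\to\R^D$, $j\ge1$, such that each $\psi_j|_{K_j}$ has a $\Lambda$-Lipschitz inverse. The sets $M_j=\psi_j(K_j)\subset M$ are disjoint and cover $\Hm$-almost all of $M$.
\item[(M)] \emph{Minkowski content} \cite[3.2.39]{federer}. For compact $K\subset\R^m$, the $m$-dimensional Minkowski content of $g(K)$ equals $\Hm(g(K))$. Hence, if $\Hm(g(K))=0$, then $g(K)$ is covered by $o(t^{-m})$ balls of radius $t$ as $t\to0$.
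\end{itemize}

In (C), let $\mu_j$ be the pullback of $\mu|_{M_j}$ to $K_j$. Its absolutely continuous part has density $p_j=(p\circ\psi_j)\,J\psi_j\,\mathbf 1_{K_j}$, where the Jacobian $J\psi_j$ lies in $[\Lambda^{-m},\Lambda^m]$ almost everywhere on $K_j$. Thus, for measurable $e:M\to[0,1]$,
\begin{equation}
\label{eq:chart}
\Lambda^{-m}\int_{M_j}(pe)^\theta d\Hm\le\int_{K_j}(p_j\cdot e\circ\psi_j)^\theta dy\le\Lambda^{m}\int_{M_j}(pe)^\theta d\Hm .
\end{equation}

\subsection{Spectral Cost and Lipschitz Capacity}

\begin{definition}[Spectral Cost and Profile]
The \emph{cost} of a positive semidefinite matrix $\Sigma$ is
\[
W(\Sigma)=\sum_{i}\big(i^q-(i-1)^q\big)\,\nu_i(\Sigma).
\]
Let $f_d$ be encoders of width $d$, where $d\to\infty$ along any sequence of integers. They have \emph{profile} $v$ if $v:(0,1]\to[0,\infty)$ is nonincreasing and
\[
v_d(u):=d^{\,q}\,\nu_{\lceil ud\rceil}(\Sigma_{f_d})\longrightarrow v(u)\quad\text{for almost every }u.
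\]
The cost of a profile is $W[v]=\int_0^1q\,u^{2/m}v(u)\,du$, so that $W[v_d]=W(\Sigma_{f_d})$.
\end{definition}

\begin{definition}[Lipschitz Capacity]
The \emph{capacity} of the data is
\[
\Gamma=\kappa\Big(\int_Mp^\theta\,d\Hm\Big)^q=\kappa\,\|p\|_{m/(m+2)} .
\]
\end{definition}

The capacity is positive and finite. Indeed, the area formula gives $p(x)=\sum\xi_a(y)/Jg(y)$, summed over $y\in g^{-1}(x)$ with $Jg(y)>0$. Therefore $\int p^\theta d\Hm\le\int\xi_a^\theta(Jg)^{1-\theta}dy$, which is finite by (Z).

We will show that a $1$-Lipschitz encoder can afford a cost of exactly $\Gamma$. Put $S(f,\rho)=\int ff^\top d\rho$. Call $\varphi$ \emph{admissible} if it is a finite positive combination of functions $t\mapsto\min(t,t_0)$ with $t_0>0$. Equivalently, $\varphi(t)=\int_0^t\varphi'$, where $\varphi'\ge0$ is a nonincreasing step function of bounded support. We write $\|\varphi'\|$ for the norm in $L^{1/(1-\theta)}(0,\infty)$.

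\begin{lemma}[Trace Bounds]
\label{lem:trace}
Let $\varphi$ be admissible and let $f$ be a $1$-Lipschitz encoder.
\begin{enumerate}
\item[(a)] If $S,S_1,S_2\succeq0$ and $S\preceq S_1+S_2$, then $\tr\varphi(S)\le\tr\varphi(S_1)+\tr\varphi(S_2)$.
\item[(b)] If $\rho$ is finite with a finite second moment, then $\sum_{i>k}\nu_i(S(f,\rho))\le V_k(\rho)$.
\item[(c)] There is $c_0$, depending only on the data, such that $\sum_{i>k}\nu_i(\Sigma_f)\le c_0k^{-2/m}$ for all $k\ge1$. Every sequence of $1$-Lipschitz encoders $f_d$ has a subsequence with a profile.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is a case of Rotfel'd's inequality \cite{rotfeld}. We have $\tr\min(S,t_0)=\min_E\,[t_0\dim E+\tr(P_{E^\perp}S)]$, where $E$ runs over subspaces and $P_{E^\perp}$ is the orthogonal projection. It suffices to test with the sum of the optimal subspaces for $S_1$ and $S_2$.

For (b), let $\#P\le k$ and $E=\operatorname{span}f(P)$. Then
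\[
\sum_{i>k}\nu_i(S(f,\rho))\le\int\operatorname{dist}(f(x),E)^2d\rho\le\int\operatorname{dist}(x,P)^2d\rho .
\]

The bound in (c) follows from (b), (Z), $\Sigma_f\preceq S(f,\mu)$ and $V_k(\mu)\le\Lip(g)^2V_k(\xi)$. Taking $k=\lfloor i/2\rfloor$, and using $\nu_1(\Sigma_f)\le\tr\Cov X$, gives $\nu_i(\Sigma_f)\le c\,i^{-q}$ with $c$ independent of $f$. Thus $v_d(u)\le c\,u^{-q}$, and Helly's selection theorem applies.
\end{proof}

The constant $\kappa$ comes from a computation on a single cube.

\begin{lemma}[One Cube]
\label{lem:cube}
Let $Q\subset\R^m$ be a cube, let $a,b\ge0$, and let $F_d:Q\to\R^d$ be Lipschitz maps with $\limsup_d\int_Q\|DF_d\|_F^2\le mb|Q|$. For admissible $\varphi$,
\[
\limsup_d\frac1d\tr\varphi\Big(d^{\,q}a\int_QF_dF_d^\top\Big)\le\kappa^\theta\|\varphi'\|\,(ab)^\theta|Q| .
\]
\end{lemma}

\begin{proof}
Let $h$ be the side of $Q$. Expand $F_d$ in the orthonormal cosine basis of $L^2(Q)$, with coefficients $\hat F_k\in\R^d$, $k\in\mathbb N_0^m$. Then
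\[
\int_QF_dF_d^\top=\sum_k\hat F_k\hat F_k^\top,\qquad h^2\int_Q\|DF_d\|_F^2=\pi^2\sum_k|k|^2|\hat F_k|^2 .
\]
Put $x_k=d^{\,q}a|\hat F_k|^2$ and $n(t)=\#\{k:x_k>t\}$, and let $\varphi'$ vanish beyond $T$. By Lemma \ref{lem:trace}(a), continuity and H\"older's inequality, the trace in the statement is at most
\begin{equation}
\label{eq:holder}
\sum_k\varphi(x_k)=\int_0^T\varphi'(t)\,n(t)\,dt\le\|\varphi'\|\Big(\int_0^Tn^q\Big)^\theta .
\end{equation}
The $i$-th smallest value of $|k|^2$ on $\mathbb N_0^m$, counted with multiplicity, is asymptotic to $4(i/\omega_m)^{2/m}$. So for each $\zeta\in(0,1)$ there is $c_\zeta$ such that any $n$ distinct indices satisfy $\pi^2\sum|k|^2\ge(1-\zeta)mn^q/\kappa-c_\zeta$. Consequently,
\[
d^{\,q}ah^2\int_Q\|DF_d\|_F^2=\int_0^\infty\sum_{k:\,x_k>t}\pi^2|k|^2\,dt\ge(1-\zeta)\frac m\kappa\int_0^Tn^q-c_\zeta T .
\]
This gives $\limsup_d d^{-q}\int_0^Tn^q\le\kappa ab\,h^{m+2}$. Substitute in \eqref{eq:holder} and use $\theta(m+2)=m$.
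\end{proof}

We now pass to general data, keeping track of how much of its allowed slope the encoder uses at each point.

\begin{proposition}[Cost Is Bounded by Fisher Information]
\label{prop:upper}
Let $f_d$ be $1$-Lipschitz encoders with profile $v$. Suppose that the functions $e_d=\frac{\sigma^2}{m}\tr G_{f_d}\in[0,1]$ converge weak-$*$ to $e$ in $L^\infty(M,\Hm)$. Then
\[
W[v]\le\Gamma_e:=\kappa\Big(\int_M(pe)^\theta d\Hm\Big)^q .
\]
\end{proposition}

\begin{proof}
Center the encoders, so that $\Sigma_{f_d}=S(f_d,\mu)$. Fix an admissible $\varphi$ and define
\[
\Phi(\rho)=\limsup_d\frac1d\tr\varphi\big(d^{\,q}S(f_d,\rho)\big).
\]
By Lemma \ref{lem:trace}(a), $\rho\le\rho_1+\rho_2$ implies $\Phi(\rho)\le\Phi(\rho_1)+\Phi(\rho_2)$.

\emph{Step 1: a crude bound.} Let $\bar V(\rho)=\limsup_kk^{2/m}V_k(\rho)$. Lemma \ref{lem:trace}(b) with $k=\lceil xd\rceil$ gives $\Phi(\rho)\le x\sup\varphi+\varphi'(0^+)\,x^{-2/m}\bar V(\rho)$ for every $x>0$. Hence $\Phi(\rho)\le c_\varphi\bar V(\rho)^\theta$. In particular, for $\rho$ as in (Z) and Lipschitz $\psi:\R^m\to\R^D$,
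\begin{equation}
\label{eq:crude}
\Phi(\psi_\#\rho)\le c\int\rho_a^\theta,\qquad c=c(\varphi,m,\Lip\psi).
\end{equation}

\emph{Step 2: one chart.} Take charts as in (C), fix $j$, and put $F_d=f_d\circ\psi_j$. Let $\tilde e=e\circ\psi_j$ on $K_j$ and $\tilde e=1$ elsewhere. Almost everywhere, $\|DF_d\|_F^2$ is at most $m\Lambda^2e_d\circ\psi_j$ on $K_j$ and at most $m\Lambda^2$ off $K_j$. The area formula and weak-$*$ convergence give, for every cube $Q$,
\[
\limsup_d\int_Q\|DF_d\|_F^2\le m\Lambda^2\int_Q\tilde e .
\]
Let $p^0\ge0$ be a dyadic step function of bounded support. Apply Lemma \ref{lem:cube} to the dyadic cubes of a small side $h$ and add the results. Writing $\tilde e_h$ for the averages of $\tilde e$ over these cubes, we get
\[
\Phi\big((\psi_j)_\#(p^0dy)\big)\le\Lambda^2\kappa^\theta\|\varphi'\|\int(p^0\tilde e_h)^\theta .
\]
Letting $h\to0$ replaces $\tilde e_h$ by $\tilde e$, by Lebesgue differentiation. The measure $\mu_j$ is at most the sum of $p^0dy$, $|p_j-p^0|\,dy$ and its own singular part. So \eqref{eq:crude} yields
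\[
\Phi(\mu|_{M_j})\le\Lambda^2\kappa^\theta\|\varphi'\|\int(p^0\tilde e)^\theta+c\int|p_j-p^0|^\theta .
\]
Let $p^0\to p_j$ in $L^1$, with supports in a fixed cube, so that $\int|p_j-p^0|^\theta\to0$. By \eqref{eq:chart},
\begin{equation}
\label{eq:onechart}
\Phi(\mu|_{M_j})\le\Lambda^{m+2}\kappa^\theta\|\varphi'\|\int_{M_j}(pe)^\theta d\Hm .
\end{equation}

\emph{Step 3: the remaining mass.} For Borel $E\subset M$, \eqref{eq:crude} gives $\Phi(\mu|_E)\le c\int_{g^{-1}(E)}\xi_a^\theta$. For $E=\bigcup_{j>J}M_j$ this tends to $0$ as $J\to\infty$.

Now consider the $\Hm$-null set $M_0=M\setminus\bigcup_{j\ge1}M_j$ and a compact $K\subset g^{-1}(M_0)$. By (M), $\bar V(g_\#(\xi|_K))=0$. Step 1 then gives $\Phi(\mu|_{M_0})\le c\int_{g^{-1}(M_0)\setminus K}\xi_a^\theta$, and inner regularity gives $\Phi(\mu|_{M_0})=0$. Sum \eqref{eq:onechart} over $j\le J$, let $J\to\infty$, and then let $\Lambda\to1$. We obtain $\Phi(\mu)\le\|\varphi'\|\,\Gamma_e^\theta$.

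\emph{Step 4: duality.} Let $N(t)=|\{u:v(u)>t\}|$. Bounded convergence gives $\Phi(\mu)=\int_0^1\varphi(v)=\int_0^\infty\varphi'N$. Choose nonnegative, nonincreasing step functions $N_k$ of bounded support that increase to $N$ almost everywhere, and take $\varphi'=N_k^{q-1}$. Then
\[
\int N_k^q\le\Big(\int N_k^q\Big)^{1-\theta}\Gamma_e^\theta .
\]
Hence $\int N^q\le\Gamma_e$. By Fubini's theorem, $\int N^q=W[v]$.
\end{proof}

\subsection{Attainable Covariance Spectra}

The converse holds in a strong form: it prescribes the covariance exactly and is uniform in the width.

\begin{proposition}[Realization Below Capacity]
\label{prop:lower}
For every $\gamma\in(0,1)$ there is $\delta>0$ with the following property. Every positive semidefinite matrix $\Sigma$, of any size, with $W(\Sigma)\le\gamma\Gamma$ and $\|\Sigma\|_{\rm op}\le\delta$ is the covariance of a $1$-Lipschitz encoder.
\end{proposition}

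\begin{proof}
Fix a small $\zeta\in(0,1)$ and take charts with $\Lambda=1+\zeta$.

\emph{Step 1: patches.} For a dyadic cube $Q$ in chart $j$, let $a_Q$ be the largest number such that $p_j\ge a_Q$ on at least a fraction $1-\zeta^2/2$ of $Q$. As $Q$ shrinks to a Lebesgue point $y$ of $p_j$, we have $a_Q\to p_j(y)$. By Fatou's lemma, the sums $\sum_Qa_Q^\theta|Q|$ over successive generations have lower limit at least $\int p_j^\theta$.

Keep finitely many charts and, in each, the finitely many cubes of one fine generation with $a_Q>0$. Shrink these slightly to disjoint closed cubes. Relabel them $Q_l$, with sides $h_l$, levels $a_l>0$ and associated chart data $\psi_l,K_l,p_l$. By \eqref{eq:chart}, this can be done so that
\[
\Omega:=\sum_la_l^\theta|Q_l|\ge(1-\zeta)\Lambda^{-m}\int_Mp^\theta d\Hm,
\]
and so that $Q_l^+=\{y\in Q_l:p_l(y)\ge a_l\}$ has measure at least $(1-\zeta^2)|Q_l|$. The patches $P_l=\psi_l(Q_l\cap K_l)$ are disjoint and compact. Patch $l$ will carry the share $\beta_l=a_l^\theta|Q_l|/\Omega$ of the features. Below, $c$ denotes constants that depend on $\zeta$, the data and the patches, but not on $\Sigma$ or $\delta$.

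\emph{Step 2: features.} Let $N(t)=\#\{i:\nu_i(\Sigma)>t\}$. Then $\int N^q=W(\Sigma)$ and $N(t)=0$ for $t\ge\delta$. For $n\ge1$, let $B_l(n)$ be the smallest set of the form $\{k\in\mathbb Z^m:|k|\le R\}$ with at least $\beta_l(n+1)/(1-\zeta)$ elements. Put $B_l(0)=\emptyset$. Counting lattice points in balls gives, for all $n$,
\begin{equation}
\label{eq:lattice}
\#B_l(n)\le cn,\qquad\frac{4\pi^2}{m}\sum_{k\in B_l(n)}|k|^2\le\frac{1+\zeta}{\kappa}\Big(\frac{\beta_ln}{1-\zeta}\Big)^q+c .
\end{equation}
Define
\[
w_{l,k}=\frac{|\{t>0:k\in B_l(N(t))\}|}{1-\zeta},\qquad
\phi_{l,k}(y)=\cos\frac{2\pi k\cdot y}{h_l}+\sin\frac{2\pi k\cdot y}{h_l}.
\]
The $\phi_{l,k}$ are orthonormal for the uniform probability measure on $Q_l$, and only finitely many $w_{l,k}$ are nonzero. Let $F_l$ be the map with coordinates $(w_{l,k}/(a_l|Q_l|))^{1/2}\phi_{l,k}$.

The weights depend on $k$ only through $|k|$. Pairing $k$ with $-k$ and using the symmetries of $\mathbb Z^m$, we find that at every point
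\[
|F_l|^2=\frac{\sum_kw_{l,k}}{a_l|Q_l|},\qquad DF_l^\top DF_l=\frac{4\pi^2\sum_kw_{l,k}|k|^2}{m\,a_lh_l^{m+2}}\,I_m .
\]
Note that $\beta_l^q=a_lh_l^{m+2}/\Omega^q$, and that $\int N\le\delta^{1-\theta}W(\Sigma)^\theta$ by H\"older's inequality. So \eqref{eq:lattice} gives
\[
|F_l|^2\le c\,\delta^{1-\theta},\qquad
\Lambda^2\Lip(F_l)^2\le\frac{\Lambda^3}{(1-\zeta)^{1+q}}\cdot\frac{W(\Sigma)}{\kappa\Omega^q}+c\delta\le\frac{\Lambda^{m+5}}{(1-\zeta)^{1+2q}}\,\gamma+c\delta .
\]
Choose first $\zeta$ and then $\delta$ so that the last expression is at most $1$.

Give each patch its own block of coordinates. On $P_l$, let $f$ equal $F_l\circ(\psi_l|_{K_l})^{-1}$ in block $l$ and zero in the other blocks. This map is $1$-Lipschitz on each patch. The patches are at positive distance from one another and $|f|^2\le c\delta^{1-\theta}$, so after decreasing $\delta$ it is $1$-Lipschitz on their union. Extend it to $\R^D$ by Kirszbraun's theorem.

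\emph{Step 3: the spectrum.} By construction,
\[
S(f,\mu)\succeq\bigoplus_lS_l,\qquad S_l=a_l\int_{Q_l^+}F_lF_l^\top .
\]
Fix $i$ with $\nu_i(\Sigma)>0$, fix $l$, and put $B=B_l(i)$. Since $N(t)\ge i$ for $t<\nu_i(\Sigma)$, we have $w_{l,k}\ge\nu_i(\Sigma)/(1-\zeta)$ for $k\in B$. The principal submatrix of $S_l$ on $B$ is $w^{1/2}(I-E)w^{1/2}$, where $w$ is the diagonal matrix of weights and
\[
E_{kk'}=\frac1{|Q_l|}\int_{Q_l\setminus Q_l^+}\phi_{l,k}\,\phi_{l,k'} .
\]
Here $E\succeq0$, and $\tr E\le\zeta^2\#B$ because $\sum_{k\in B}\phi_{l,k}^2=\#B$. Thus $E\preceq\zeta I$ on a spectral subspace of dimension at least $(1-\zeta)\#B\ge\beta_l(i+1)$. On the preimage of this subspace under $w^{1/2}$,
\[
x^\top S_lx\ge(1-\zeta)|w^{1/2}x|^2\ge\nu_i(\Sigma)|x|^2 .
\]
Adding dimensions over $l$ gives $\nu_{i+1}(S(f,\mu))\ge\nu_i(\Sigma)$. Centering subtracts a matrix of rank at most one, so $\nu_i(\Sigma_f)\ge\nu_i(\Sigma)$.

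Finally, let $u_i$ and $u_i'$ be corresponding orthonormal eigenvectors of $\Sigma$ and $\Sigma_f$. The matrix
\[
T=\sum_{i:\,\nu_i(\Sigma)>0}\big(\nu_i(\Sigma)/\nu_i(\Sigma_f)\big)^{1/2}\,u_iu_i'^\top
\]
is a contraction, and $Tf$ has covariance $\Sigma$.
\end{proof}

Together, the two propositions describe every limiting spectrum.

\begin{theorem}[Zador Law for Representation Spectra]
\label{thm:spectra}
A nonincreasing function $v:(0,1]\to[0,\infty)$ is the profile of a sequence of $L$-Lipschitz encoders if and only if
\[
\Big(1+\frac2m\Big)\int_0^1u^{2/m}v(u)\,du\le L^2\,\Gamma .
\]
When this holds, the sequence can be chosen to include every width and to have diagonal covariances. When equality holds, every sequence of $L$-Lipschitz encoders with profile $v$ is Fisher-isotropic.
\end{theorem}

\begin{proof}
By scaling, take $L=1$. For necessity, pass to a subsequence on which $e_d$ converges weak-$*$, and apply Proposition \ref{prop:upper} with $e\le1$.

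For sufficiency, fix $\gamma<1$ and $T<\infty$. The diagonal matrix with entries $\gamma d^{-q}\min(v(i/d),T)$, $1\le i\le d$, has cost at most $\gamma\Gamma$ and norm at most $Td^{-q}$. Proposition \ref{prop:lower} realizes it for all large $d$. Let $\gamma\to1$ and $T\to\infty$ sufficiently slowly with $d$. Then $v_d\to v$ at every continuity point of $v$.

Suppose that $W[v]=\Gamma$. By Proposition \ref{prop:upper}, every subsequential weak-$*$ limit $e$ equals $1$ almost everywhere on $\{p>0\}$. Hence $\int(1-e_d)\,p\,d\Hm\to0$. The matrix $I_m-\sigma^2G_{f_d}$ is positive semidefinite with trace $m(1-e_d)$, which proves the last claim.
\end{proof}

\begin{corollary}[The Lipschitz Cost of Whitening]
\label{cor:white}
Let $L_d=\inf\{\Lip(f):\Sigma_f=I_d\}$. Then $L_d^2\sim d^{1+2/m}/\Gamma$ as $d\to\infty$.
\end{corollary}

\begin{proof}
The number $L_d^{-2}$ is the supremum of those $t$ for which $tI_d$ is the covariance of a $1$-Lipschitz encoder. Since $W(tI_d)=td^{\,q}$, Proposition \ref{prop:lower} gives $\liminf d^{\,q}L_d^{-2}\ge\Gamma$. If the upper limit exceeded $\Gamma$, scaling down along a subsequence would produce a constant profile larger than $\Gamma$, contrary to Theorem \ref{thm:spectra}.
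\end{proof}

For example, $\Gamma=3/\pi^2$ for the uniform law on $[0,1]$, and $\Gamma=2\pi\kappa(1+2/m)^{1+m/2}$ for the standard Gaussian on $\R^m$. In the language of \cite{pietsch}, $1/L_d$ is the $d$-th Weyl number of the embedding $\Lip(\R^D)\to L^2(\mu)$, both spaces taken modulo constants. Corollary \ref{cor:white} gives its exact asymptotics. The density enters as it does in (Z), but $\kappa$ is explicit in every dimension, whereas $z_m$ is not known in general.

\section{Analysis of Barlow Twins}

\subsection{The Objective under Representation Noise}

We adopt the augmentation model of \cite{zhang} and minimize over all encoders with a given Lipschitz bound.

\begin{assumption}[Lipschitz Encoder with Additive Noise]
\label{ass:noise}
The encoder is $L$-Lipschitz. The two views are $z^A=f(X)$ and $z^B=z^A+s\,\mathbf n$, where $\mathbf n\sim\mathcal N(0,I_d)$ is independent of $X$, and $s>0$ is the same for all competing encoders.
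\end{assumption}

Let $A=\Sigma_f/s^2$ be the signal-to-noise matrix. We treat two cross-correlation matrices:
\[
C^{\rm bn}_{ij}=\frac{A_{ij}}{\sqrt{A_{ii}(A_{jj}+1)}},\qquad C^{\rm w}=A(A+I)^{-1},
\]
with $C^{\rm bn}_{ij}=0$ when $A_{ii}=0$. The first is the population form of the \emph{batch-normalized} matrix of \cite{zbontar}. The second is the \emph{whitened} matrix analyzed in \cite{zhang}. For either one, and for $\lambda>0$, the loss is
\[
\LBT(f)=\sum_i(1-C_{ii})^2+\lambda\sum_{i\ne j}C_{ij}^2 .
\]
Let $\mathcal L_d^*$ be its infimum over $L$-Lipschitz encoders of width $d$. A sequence of such encoders is \emph{near-optimal} if $\LBT(f_d)\le\mathcal L_d^*+o(d)$.

\begin{definition}[Representation Efficiency]
Fix $\epsilon\in(0,1)$. Let $d_{\rm eff}$ be the least $k$ such that the $k$ largest of the numbers $\nu_i(A)/(1+\nu_i(A))$ carry at least a fraction $1-\epsilon$ of their sum. The \emph{efficiency} is $\eta=d_{\rm eff}/d$.
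\end{definition}

This is the efficiency of \cite{zhang}, computed from the spectral shape $\nu_i/(\nu_i+\text{const})$ proposed there for the average FIM. We take that shape as a definition, with the constant equal to $s^2$. A flat spectrum gives the largest possible value, $\lceil(1-\epsilon)d\rceil/d$. In the limit, optimal efficiency therefore means $\eta\to1-\epsilon$.

\begin{definition}[Capacity Width]
The \emph{capacity width} is
\[
d_*=\big(\Gamma L^2/s^2\big)^{m/(m+2)} .
\]
\end{definition}

By Corollary \ref{cor:white}, $d_*$ is asymptotically the largest number of uncorrelated features that can all have signal-to-noise ratio $1$. From now on $d\to\infty$ and $s$ depends on $d$, with the data, $L$ and $\lambda$ fixed. In the proofs we rescale so that $L=1$. If $d/d_*\to\alpha\in(0,\infty)$, then $s^2d^{\,q}\to\Gamma\alpha^q$. A profile $v$ then corresponds to the \emph{signal-to-noise profile}
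\[
r(u)=\lim_d\nu_{\lceil ud\rceil}(A)=\frac{v(u)}{\Gamma\alpha^q},
\]
and the condition of Theorem \ref{thm:spectra} becomes
\begin{equation}
\label{eq:budget}
W[r]\le\alpha^{-q}.
\end{equation}

\subsection{Linking the Width to the Optimal Spectrum}

For the whitened matrix, the problem reduces to a convex one in $y=1/(1+r)$. Put $\bar\lambda=\min(\lambda,1)$ and, for measurable $y:(0,1]\to(0,1]$,
\[
\bar y=\int_0^1y,\qquad\Psi(y)=\bar\lambda\int_0^1y^2+(1-\bar\lambda)\,\bar y^2,\qquad\mathcal B(y)=W[1/y-1].
\]

\begin{lemma}[Optimal Allocation of Capacity]
\label{lem:alloc}
For every $\alpha>0$, the functional $\Psi$ has a unique minimizer $y_\alpha$ subject to $\mathcal B(y)\le\alpha^{-q}$. It satisfies $\mathcal B(y_\alpha)=\alpha^{-q}$ and
\begin{equation}
\label{eq:cubic}
(1-b)\,y_\alpha(u)^3+b\,y_\alpha(u)^2=\min\Big(1,\frac u{u_0}\Big)^{2/m},\qquad b=\frac{(1-\bar\lambda)\bar y_\alpha}{\bar\lambda+(1-\bar\lambda)\bar y_\alpha},
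\end{equation}
where $\alpha\mapsto u_0(\alpha)$ is a decreasing bijection of $(0,\infty)$. Whenever $u_0\le1$,
\begin{equation}
\label{eq:edge}
m+1\le(\alpha u_0)^q\le\tfrac32m+2,
\end{equation}
with equality on the right if $\lambda\ge1$.
\end{lemma}

\begin{proof}
For $b\in[0,1]$ and $t>0$, let $Y_b(t)\in(0,1]$ solve $(1-b)Y^3+bY^2=\min(1,t)^{2/m}$. This root is jointly continuous and is nonincreasing in $b$. For $t\le1$ it satisfies
\begin{equation}
\label{eq:Y}
t^{1/m}\le Y_b(t)\le t^{2/(3m)}=Y_0(t).
\end{equation}
Fix $u_0>0$ and substitute $Y_b(\cdot/u_0)$ into the formula for $b$ in \eqref{eq:cubic}. This defines a continuous nonincreasing self-map of $[0,1]$. Its fixed point is unique, and is therefore continuous in $u_0$. Let $y_*=Y_b(\cdot/u_0)$ for this fixed point $b$.

Put $c=2(\bar\lambda+(1-\bar\lambda)\bar y_*)$. The $L^2$ gradient of $\Psi$ at $y_*$ is $c\,((1-b)y_*+b)=c\min(1,u/u_0)^{2/m}/y_*^2$. Any competitor $y$ satisfies $y\le1=y_*$ for $u>u_0$. Using this fact and then the convexity of $1/y$, we get
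\begin{align*}
\Psi(y)-\Psi(y_*)-\bar\lambda\|y-y_*\|_2^2&\ge c\int_0^1\Big(\frac u{u_0}\Big)^{2/m}\frac{y-y_*}{y_*^2}\,du\\
&\ge c\int_0^1\Big(\frac u{u_0}\Big)^{2/m}\Big(\frac1{y_*}-\frac1y\Big)du=\frac{c\,(\mathcal B(y_*)-\mathcal B(y))}{q\,u_0^{2/m}} .
\end{align*}
So $y_*$ is the unique minimizer for the budget $\mathcal B(y_*)$.

By \eqref{eq:Y} and dominated convergence, this budget is continuous in $u_0$. By \eqref{eq:Y} it also tends to $\infty$ as $u_0\to\infty$, and for $u_0\le1$,
\[
\frac{\mathcal B(y_*)}{u_0^q}=\int_0^1q\,t^{2/m}\Big(\frac1{Y_b(t)}-1\Big)dt\in\Big[\frac2{3m+4},\frac1{m+1}\Big].
\]
The left endpoint is attained when $b=0$, which is the case for $\lambda\ge1$. In particular, the budget tends to $0$ as $u_0\to0$. It is injective in $u_0$, because it determines $y_*$, which determines $b$ and then $u_0$. Hence it is an increasing bijection of $(0,\infty)$. Setting it equal to $\alpha^{-q}$ proves all the claims.
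\end{proof}

\begin{theorem}[Optimal Spectrum and Critical Width]
\label{thm:collapse}
Under Assumptions \ref{ass:data} and \ref{ass:noise}, let $C=C^{\rm w}$ and $d/d_*\to\alpha\in(0,\infty)$. Then $\mathcal L_d^*/d\to\Psi(y_\alpha)$. Every near-optimal sequence has signal-to-noise profile $1/y_\alpha-1$, and its efficiency converges to the solution $\eta_\alpha$ of
\[
\int_0^{\eta_\alpha}(1-y_\alpha)=(1-\epsilon)\int_0^1(1-y_\alpha).
\]
Moreover, there is a critical ratio $\alpha_c=\alpha_c(m,\lambda)\in[(m+1)^\theta,(\frac32m+2)^\theta]$, equal to $(\frac32m+2)^\theta$ when $\lambda\ge1$, with the following properties.
\begin{enumerate}
\item[(i)] If $\alpha<\alpha_c$, the profile is bounded away from zero.
\item[(ii)] If $\alpha>\alpha_c$, then $u_0<1$, the profile vanishes exactly on $[u_0,1]$, and $\eta_\alpha<u_0\le(\frac32m+2)^\theta/\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
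The values of $y_d(u)=1/(1+\nu_{\lceil ud\rceil}(A))$ are the eigenvalues of $I-C^{\rm w}$. We claim that $\LBT/d\ge\Psi(y_d)$, with equality after a suitable rotation of the encoder. For $\lambda\ge1$ we have $\LBT\ge\|I-C\|_F^2$, with equality when $C$ is diagonal. For $\lambda<1$,
\[
\LBT=\lambda\|I-C\|_F^2+(1-\lambda)\sum_i(1-C_{ii})^2\ge\lambda\|I-C\|_F^2+\frac{1-\lambda}{d}\big(\tr(I-C)\big)^2 .
\]
Equality holds when $C$ has constant diagonal, which a rotation achieves by the Schur--Horn theorem. Rotations preserve the Lipschitz constant.

The function $1/y_\alpha-1$ is nonincreasing and satisfies \eqref{eq:budget}, so Theorem \ref{thm:spectra} attains it. Rotating these encoders and using bounded convergence gives $\limsup\mathcal L_d^*/d\le\Psi(y_\alpha)$.

Now take a near-optimal sequence. By Lemma \ref{lem:trace}(c), every subsequence has a further subsequence on which $y_d$ converges almost everywhere to some $y>0$. Then $\mathcal B(y)\le\alpha^{-q}$ by \eqref{eq:budget}, and $\Psi(y)\le\Psi(y_\alpha)$ by near-optimality. Lemma \ref{lem:alloc} gives $y=y_\alpha$. The functions $y_d$ are monotone and $y_\alpha$ is continuous, so $y_d\to y_\alpha$ on $(0,1)$ along the whole sequence, and also in $L^1$.

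The limits of the loss and of $\eta$ follow, the latter because $x\mapsto\int_0^x(1-y_\alpha)$ increases strictly until it reaches its maximum. Finally, define $\alpha_c$ by $u_0(\alpha_c)=1$ and apply \eqref{eq:cubic} and \eqref{eq:edge}.
\end{proof}

For $\lambda\ge1$ we have $y_\alpha(u)=\min(1,u/u_0)^{2/(3m)}$, and integration gives
\[
\lim\frac{\mathcal L_d^*}{d}=
\begin{cases}
\dfrac{3m(3m+6)^2}{(3m+4)^3\,(1+\alpha^{-q})^2},&\alpha\le\alpha_c,\\[2ex]
1-\dfrac{4}{3m+4}\cdot\dfrac{\alpha_c}{\alpha},&\alpha\ge\alpha_c.
\end{cases}
\]
In this case the profile occupies $u_0d\sim\alpha_cd_*$ directions for every $\alpha\ge\alpha_c$, so additional width is left empty. By \eqref{eq:edge}, no choice of $\lambda$ changes this number by more than a factor of $7/4$ in the collapsed phase.

\subsection{Isotropy and Efficiency of Barlow Twins}

The batch-normalized loss depends on more than the spectrum of $A$, and the convex reduction above does not apply. Proposition \ref{prop:lower} still lets us modify the covariance of an encoder directly, and this suffices for our main conclusion.

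\begin{theorem}[Fisher Isotropy without Optimal Efficiency]
\label{thm:main}
Under Assumptions \ref{ass:data} and \ref{ass:noise}, let $C$ be either $C^{\rm bn}$ or $C^{\rm w}$, let $\lambda>0$, and let $d\to\infty$.
\begin{enumerate}
\item[(a)] If $d/d_*\to0$, then $\mathcal L_d^*/d\to0$. If $d/d_*\to\infty$, then $\mathcal L_d^*/d\to1$, the value for a constant encoder.
\item[(b)] If $d/d_*\to\alpha\in(0,\infty)$, then every near-optimal sequence is Fisher-isotropic.
\item[(c)] In the setting of (b), no subsequence of a near-optimal sequence has a constant profile, and $\limsup\eta<1-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $d/d_*\to0$, then $s^2d^{\,q}\to0$, and Proposition \ref{prop:lower} realizes $A=TI$ for any fixed $T$ and all large $d$. Letting $T\to\infty$ proves the first half of (a) for both matrices.

For (b) and (c), Lemma \ref{lem:trace}(c) lets us argue along a subsequence with a signal-to-noise profile $r$. It is enough to show that
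\begin{equation}
\label{eq:goal}
W[r]=\alpha^{-q}\quad\text{and}\quad r\text{ is not almost everywhere constant.}
\end{equation}
Indeed, the first property gives (b) by Theorem \ref{thm:spectra}. The second implies that the nonincreasing function $r/(1+r)$ has strictly more than a fraction $1-\epsilon$ of its integral on $(0,1-\epsilon)$. This gives (c) by bounded convergence.

For $C^{\rm w}$, \eqref{eq:goal} follows from Lemma \ref{lem:alloc} and Theorem \ref{thm:collapse}. If instead $d/d_*\to\infty$, the bound $v_d(u)\le cu^{-q}$ gives $y_d\to1$ for any sequence of encoders, so $\liminf\mathcal L_d^*/d\ge\Psi(1)=1$. Since $\mathcal L_d^*\le d$, this completes the whitened case.

From now on let $C=C^{\rm bn}$ and let $f_d$ be near-optimal, so that $\LBT(f_d)\le2d$ for large $d$. Coordinate $j$ contributes $\chi(A_{jj})$ to the invariance term, where
\[
\chi(t)=\Big(1-\sqrt{t/(t+1)}\Big)^2,\qquad\chi(0)=1,\qquad\chi'<0\text{ on }(0,\infty).
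\]

\emph{Step 1: few coordinates have high variance.} For $T>0$ let $H_T=\{j:A_{jj}>T\}$, and let $R$ be the correlation matrix of these coordinates of $f_d(X)$. Off the diagonal, $R_{ij}^2\le(1+1/T)C_{ij}^2$. Hence $\|R\|_F^2\le c_Td$, with $c_T=1+2(1+1/T)/\lambda$. Also $\nu_i(R)\le\nu_i(A)/T$. By Cauchy--Schwarz and Lemma \ref{lem:trace}(c), for every $k\ge1$,
\[
\#H_T=\tr R\le\sqrt{k\,c_Td}+\frac{c_0k^{-2/m}}{Ts^2}.
\]
Taking $k=\lceil\zeta d\rceil$ with $\zeta>0$ gives
\begin{equation}
\label{eq:high}
\frac{\#H_T}{d}\le\sqrt{c_T(\zeta+1/d)}+\frac{c_0\,\zeta^{-2/m}}{Ts^2d^{\,q}} .
\end{equation}
If $d/d_*\to\infty$, then $s^2d^{\,q}\to\infty$, so $\#H_T=o(d)$ for every $T>0$. Thus $\liminf\mathcal L_d^*/d\ge\chi(T)$, and letting $T\to0$ completes (a). If $d/d_*\to\alpha$, as we now assume, then \eqref{eq:high} gives
\begin{equation}
\label{eq:tight}
\lim_{T\to\infty}\limsup_d\frac{\#H_T}{d}=0 .
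\end{equation}

\emph{Step 2: removing these coordinates.} Let $A^{(T)}$ be $A$ with the rows and columns in $H_T$ set to zero. For distinct $i,j\notin H_T$ we have $A_{ij}^2\le T(T+1)C_{ij}^2$. Hence $\|A^{(T)}\|_F\le c_T'\sqrt d$, with $c'_T$ independent of $d$. Together with interlacing, this gives
\begin{equation}
\label{eq:dom}
\nu_{\lceil ud\rceil}(A^{(T)})\le\min\big(\nu_{\lceil ud\rceil}(A),\;c_T'u^{-1/2}\big).
\end{equation}
Since $u^{-1/2}$ is integrable, dominated convergence gives $\limsup_dW(s^2A^{(T)})\le\Gamma\alpha^qW[r]$. Moreover, $\|s^2A^{(T)}\|_{\rm op}=O(d^{1/2-q})\to0$.

\emph{Step 3: the capacity is exhausted.} Suppose that $W[r]<\alpha^{-q}$, and choose $t>0$ with $W[r]+t<\alpha^{-q}$. For every fixed $T$, Step 2 and Proposition \ref{prop:lower} show that $s^2(A^{(T)}+tI)$ is the covariance of a $1$-Lipschitz encoder for all large $d$.

Compare this encoder with $f_d$. No off-diagonal entry of $C$ increases in absolute value. Each $j\in H_T$ adds at most $1$ to the invariance term, and each $j\notin H_T$ lowers it by $\chi(A_{jj})-\chi(A_{jj}+t)>0$. By \eqref{eq:tight}, choose $T_0$ with $\#H_{T_0}\le d/2$ for large $d$, and put
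\[
\Delta=\min_{0\le x\le T_0}\big(\chi(x)-\chi(x+t)\big)>0 .
\]
Then choose $T\ge T_0$ with $\#H_T\le\Delta d/4$ for large $d$. The loss falls by at least $\Delta d/4$, which contradicts near-optimality. In view of \eqref{eq:budget}, we conclude that $W[r]=\alpha^{-q}$.

\emph{Step 4: the profile is not flat.} Suppose that $r$ is constant, so that it equals $r_0=\alpha^{-q}$ by Step 3. By \eqref{eq:dom} and dominated convergence,
\[
\sum_{j\notin H_T}(A_{jj}-r_0)_+\le\tr\big(A^{(T)}-r_0I\big)_+=o(d).
\]
As $\chi$ is continuous and decreasing, $\LBT(f_d)\ge\chi(r_0)(d-\#H_T)-o(d)$. By \eqref{eq:tight}, $\liminf\LBT(f_d)/d\ge\chi(r_0)$.

On the other hand, for small $t>0$ consider the profile equal to $r_0+t$ on $(0,\frac12]$ and to $r_0-t/(2^q-1)$ on $(\frac12,1]$. It has cost $r_0$, so Theorem \ref{thm:spectra} attains it with diagonal covariances. The loss per coordinate of these encoders tends to
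\[
\tfrac12\chi(r_0+t)+\tfrac12\chi\Big(r_0-\frac t{2^q-1}\Big).
\]
Since $\chi'(r_0)<0$ and $2^q-1>1$, this is less than $\chi(r_0)$ for small $t$. This again contradicts near-optimality, and \eqref{eq:goal} is proved.
\end{proof}

Parts (b) and (c) both come from the constraint \eqref{eq:budget}. Unused capacity can always be converted into a lower loss, so the optimum exhausts it, and this requires full slope in every tangent direction. Meanwhile, variance in the $i$-th principal direction has a price proportional to $i^{2/m}$, so the optimum distributes variance unevenly.

\section{Discussion and Conclusion}

At large width, a Lipschitz constraint acts on the covariance spectrum as one linear budget. The data enter only through the intrinsic dimension and Zador's functional. The ambient dimension, the curvature of the data manifold and the singular part of the distribution have no effect at leading order.

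For Barlow Twins, this separates two kinds of isotropy. At widths proportional to $d_*$, the Fisher isotropy anticipated in \cite{zhang} holds on the data manifold, and it holds locally, before any averaging over the data. Isotropy of the covariance and optimal efficiency both fail. The first conclusion agrees qualitatively with the comparatively flat Jacobian spectra measured for Barlow Twins networks by Chung and Kim \cite{chung}, although those networks are not trained under our assumptions.

\subsection{Limitations and Future Work}

Our results are asymptotic with $m$ fixed, and we give no rate of convergence. The widths needed to observe the limits may grow quickly with $m$. We optimize over all Lipschitz maps and do not study training dynamics. The noise model is inherited from \cite{zhang}; for augmentations applied to the input, the noise would depend on the encoder. Fisher isotropy is an infinitesimal property and does not imply that large distances are preserved.

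The exact profile and the sharp collapse transition are proved only for the whitened matrix. Finding the optimal profile for the batch-normalized matrix remains open. Since Theorem \ref{thm:spectra} makes no reference to a loss, it can also be used to study other objectives built from the covariance spectrum.

\end{document}
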